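\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hq}{\widehat{q}}

\title{A Characterization of Distribution-Free Calibration in Function Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

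\begin{document}
\maketitle

\begin{abstract}
Neural operators predict functions, but the data used to calibrate them consist of finitely many numbers. Conformal guarantees can be carried across this gap by truncation when an a priori bound confines the solutions to a compact set. We determine exactly when the gap can be crossed by any method based on linear measurements. For a Lipschitz score on the unit ball of a separable Banach space, we prove that three properties are equivalent: the score can be calibrated with arbitrarily small margin from a number of adaptive measurements that does not grow with the resolution; it can be so calibrated in the continuum from \emph{one} non-adaptive random measurement per function; and it is a uniform limit of mixtures of random Fourier features. The proof rests on a dimension-free Cram\'er--Wold theorem for adaptive measurements. We then show that, with no a priori bound at all, norm balls can be calibrated up to a constant factor if and only if the space embeds in $L^0$. We next settle the Sobolev scale: given a bound in $W^{s,p}$, every norm $W^{r,q}$ that it controls can be calibrated, except when the embedding is critical and $p>2$. Finally, we characterize the design problems with affine objectives whose robust formulations admit tight certificates.
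\end{abstract}

\section{Introduction}

Engineering designs are increasingly optimized against neural surrogates of PDE solvers. Such a design can be trusted only as far as the error of the surrogate is known, and conformal prediction measures this error without distributional assumptions \cite{vovk}. When the prediction is a function, however, the calibration scores cannot be computed. Each is a norm of an infinite-dimensional residual, of which only finitely many measurements are recorded.

Patel and Tewari \cite{pt} addressed this difficulty by calibrating on finitely many Fourier modes and bounding the remaining modes with an a priori Sobolev estimate. They obtained coverage of the untruncated solution, and from it a suboptimality bound for robust design. Their margin vanishes only if the score is strictly weaker than the norm in the estimate, as they point out. Other treatments assume that discretization is bi-Lipschitz \cite{millard}, or pass to the continuum through a computable majorant of the score that must be found problem by problem \cite{stent}.

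These sufficient conditions leave the underlying question open. \emph{Which prediction regions in a function space can be calibrated from finitely many measurements, and what must be known in advance?} The question matters because the available estimates are often conservation laws with no derivatives to spare, and for an unknown operator there may be no estimate. Answering it requires control of every possible calibration procedure. Such procedures can be very strong: a real-valued measurement carries unboundedly many bits, and adaptive measurements locate a spike among $D$ positions in $O(\log\log D)$ steps \cite{ipw}.

In this manuscript, we answer the question for linear measurements. We contribute the following:
\begin{itemize}
\item Characterizing the calibratable scores on every separable Banach space, and showing that one random measurement per function suffices whenever any finite adaptive scheme does (Theorem~\ref{thm:main}). The main tool is a Cram\'er--Wold theorem that holds for adaptive measurements in every norm and dimension (Theorem~\ref{thm:cw}).
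\item Proving that the a priori bound can be dropped, at the price of a constant factor in the radius, exactly for the spaces that embed in $L^0$ (Theorem~\ref{thm:l0}).
\item Classifying all pairs of Sobolev norms with exponents in $(1,\infty)$, including the non-compact pairs on which truncation fails (Theorem~\ref{thm:sobolev}), and deriving the consequences for robust design (Corollary~\ref{cor:pto} and Proposition~\ref{prop:collect}).
\end{itemize}

\section{Background}

\subsection{Conformal Prediction}
Let $\mathcal G$ be a fixed surrogate, and let the calibration pairs $(A^{(i)},U^{(i)})$, $i\le n$, and the test pair $(A',U')$ be i.i.d. Split conformal prediction at miscoverage $\alpha$ takes $\hq$ to be the $\lceil (n+1)(1-\alpha)\rceil$-th smallest calibration score. The test score is then at most $\hq$ with probability at least $1-\alpha$. In \cite{pt}, the scores are squared $H^{s-\tau}$ errors over the modes up to order $N$. If $\|U\|_{H^s}\le b(A)$ almost surely, adding $b(A')^2N^{-2\tau}$ to $\hq$ gives coverage of the whole function.

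\subsection{Predict-Then-Optimize}
Given an objective $J[w,u]$ over designs $w\in\mathcal W$ and a prediction region $\mathcal C(a)$, the robust design minimizes the worst case of $J$ over the region \cite{cro,pt}. Its conservatism is measured by
\[
\Delta^*(a,u):=\inf_{w\in\mathcal W}\sup_{\widehat u\in\mathcal C(a)}J[w,\widehat u]-\inf_{w\in\mathcal W}J[w,u].
\]

\subsection{Sobolev Spaces}
We work with real functions on $\T^d=(\R/2\pi\mathbb Z)^d$, with normalized measure. For $1<p<\infty$, the space $W^{s,p}$ has norm $\|u\|_{s,p}:=\|(1-\Delta)^{s/2}u\|_{L^p}$, and $H^s=W^{s,2}$. It embeds continuously in $W^{r,q}$, $1<q<\infty$, exactly when
\begin{equation}\label{eq:embed}
s\ge r\qquad\text{and}\qquad s-d/p\ge r-d/q .
\end{equation}
The embedding is compact if both inequalities are strict \cite{st}. We call it \emph{critical} if the second is an equality. In particular, the identity is critical.

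\subsection{Probes and Random Features}\label{sec:probes}
Let $\U$ be a real separable Banach space. A \emph{probe} is a jointly measurable real process $(\xi(x))_{x\in\U}$ that is continuous in probability and satisfies $\xi(ax+by)=a\xi(x)+b\xi(y)$ almost surely for each fixed $a,b,x,y$. Evaluating an $L^p$ function at a uniformly random point is a probe, as is pairing an $L^2$ function with white noise. On a finite-dimensional subspace, a probe is simply a random linear functional. A \emph{random-feature function of weight $B\ge0$} is a function
\[
f(x)=B\,\E\cos(\xi(x)+\theta),
\]
where $\xi$ is a probe and $\theta$ is a random phase, possibly dependent on $\xi$. These are the infinite-dimensional versions of the functions studied in \cite{barron,rr}.

We use two classical facts \cite{bcr,bl}. First, by the theorems of Bochner and Kolmogorov, every continuous positive definite function $\phi$ on $\U\times\mathbb Z$ with $\phi(0,0)=1$ has the form $\phi(x,k)=\E e^{\ii\xi(x)+\ii k\theta}$. A positive definite function that is continuous at $0$ is uniformly continuous. Second, call an even function $\psi\ge0$ with $\psi(0)=0$ \emph{negative definite} if $e^{-t\psi}$ is positive definite for all $t>0$. Such functions are closed under nonnegative mixtures and pointwise limits. They include $1-\cos z$ on $\R$, the powers $|\cdot|^p$ of a Hilbert norm, and $\|\cdot\|_{L^p}^p$, for $0<p\le2$.

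\section{Method}
We first define calibration from finitely many measurements and state the characterization. We then treat calibration without an output bound, the Sobolev scale, and robust design.

\subsection{Notation}
Fix $\alpha\in(0,1/2]$, and let $\K$ be the closed unit ball of $\U$. Except in Section~\ref{sec:nobound}, we make the following assumption, which is that of \cite{pt} with an arbitrary norm.

\begin{assumption}[Output Bound]\label{ass:bound}
There is a known measurable $R>0$ with $\|U-\mathcal G(A)\|\le R(A)$ a.s.
\end{assumption}

The normalized residual $E:=(U-\mathcal G(A))/R(A)$ then has an arbitrary unknown law $P$ on $\K$, and a linear measurement of $U$ is equivalent to one of $E$. A \emph{score} is a $1$-Lipschitz function $S:\K\to[0,1]$, for instance a seminorm dominated by $\|\cdot\|$. Its quantiles are $Q_P(c):=\inf\{t:P(S\le t)\ge c\}$.

A \emph{calibrator with budget $(n,m)$} on a space $V$ is a randomized, Borel measurable algorithm with input $E^{(1)},\dots,E^{(n)}\in V$. It repeatedly chooses an index $i$ and a functional $\ell\in V^*$, using all earlier answers, and receives the exact value $\ell(E^{(i)})$. It queries each index at most $m$ times and then outputs a threshold $\hq$. It is \emph{valid} and \emph{$\eps$-tight} if, respectively,
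\begin{equation}\label{eq:valid}
\PP\big(S(E')\le\hq\big)\ge1-\alpha
\qquad\text{and}\qquad
\PP\big(\hq\le Q_P(1-\alpha+\eps)+\eps\big)\ge1-\eps
\end{equation}
for every law $P$ on $\K\cap V$. We always take $0<\eps\le\alpha/20$. Access to the inputs $A^{(i)}$ would not affect our lower bounds, since $A$ may be constant.

To model resolution, fix finite-dimensional spaces $V_1\subset V_2\subset\cdots$ whose union $V_\infty$ is dense in $\U$, such as the trigonometric polynomials of increasing degree.

\begin{definition}
The score $S$ is \emph{calibratable} if, for every $\eps$, there is a budget $(n,m)$ with which every $V_N$ admits a valid $\eps$-tight calibrator.
\end{definition}

The calibrator may depend on $N$ in any way. Only its budget must be independent of $N$. At the other extreme, a \emph{one-probe calibrator} draws independent probes $\xi_1,\dots,\xi_n$ in advance and observes only $\xi_i(E^{(i)})$. For these calibrators we require \eqref{eq:valid} for every Borel law on $\K$, with no discretization.

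\subsection{Characterization of Calibratable Scores}
Let $\Alg$ be the uniform closure on $\K$ of the random-feature functions. An \emph{$\eps$-cutoff at level $t$} is a random-feature function $f$ satisfying
\begin{equation}\label{eq:cutoff}
\ind\{S<t\}-\eps\le f\le\ind\{S\le t+\eps\}\qquad\text{on }\K .
\end{equation}
Let $\beta_S(\eps)\in[1,\infty]$ be the infimum of those $B\ge1$ for which every level has an $\eps$-cutoff of weight at most $B$.

The mean of a cutoff is a lower bound on coverage, and one probe gives an unbiased estimate of that mean. This leads to Algorithm~\ref{alg}. Our main result is that no other procedure calibrates any further score. The proof is deferred to Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every separable Banach space $\U$ and every score $S$, the following are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item $S$ is calibratable;
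\item for every $\eps$, there is a valid $\eps$-tight one-probe calibrator;
\item $S\in\Alg$.
\end{enumerate}
Quantitatively, $n=O\big(\beta_S(\eps/4)^2\eps^{-3}\log(1/\eps)\big)$ functions suffice in (b). Conversely, if every $V_N$ admits a valid $\eps$-tight calibrator with budget $(n,m)$, then
\begin{equation}\label{eq:lower}
\beta_S(20\eps/\alpha)\le(3mn/\eps)^{3^{m+2}} .
\end{equation}
\end{theorem}

\begin{algorithm}[t]
\caption{One-Probe Calibration}\label{alg}
\begin{algorithmic}[1]
\Require $\rho=\eps/4$, batch size $n_0$, $\rho$-cutoffs $f_j=B_j\E\cos(\xi_j(\cdot)+\theta_j)$ at levels $j\rho$
\For{$j=1,\dots,\lfloor1/\rho\rfloor+1$}
\State Take $n_0$ fresh residuals, each with an independent copy of $(\xi_j,\theta_j)$
\State $\widehat F_j\gets$ the average of $B_j\cos(\xi_j(E)+\theta_j)$ over this batch
\EndFor
\State \textbf{return} $\hq=(j+1)\rho$ for the least $j$ with $\widehat F_j\ge1-\alpha+2\rho$, or $\hq=1$ if there is none
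\end{algorithmic}
\end{algorithm}

For each fixed $m$, the theorem determines the number of calibration functions up to a polynomial and a constant-factor change in $\eps$. It also shows that calibratability does not depend on the choice of the spaces $V_N$.

Truncation uses bounded functionals on $\U$, whereas the norm of a probe on $V_N$ may grow with $N$. This freedom cannot be avoided. The next statement, proved in Appendix~\ref{app:rest}, shows that compactness is the exact limit of the former approach.

\begin{proposition}\label{prop:compact}
Let $\U$ be reflexive and $S$ a seminorm. If for every $\eps$ there is a valid $\eps$-tight calibrator on $V=\U$, with queries in $\U^*$, then $\K$ is totally bounded with respect to $S$.
\end{proposition}

\subsection{Adaptive Measurements}
If $S\notin\Alg$, duality yields two laws with different score quantiles and almost the same characteristic function. To prove Theorem~\ref{thm:main}, we must show that adaptive measurements cannot separate them. Exact measurements may do so by reading insignificant digits, so the laws must first be perturbed. The difficulty is that the perturbation has to be small in an arbitrary norm, uniformly in the dimension, and yet blur every direction that the algorithm may come to query.

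We build it from random multiples of independent draws from the two laws themselves, at all scales. The algorithm does not know which draws were used. It can isolate only a few of them, and this limits how well it can isolate the signal. Write $\widehat\mu(\ell):=\int e^{\ii\ell(x)}d\mu(x)$. The proof is given in Appendix~\ref{app:cw}.

\begin{theorem}[Adaptive Cram\'er--Wold]\label{thm:cw}
Let $X_0\sim\mu_0$ and $X_1\sim\mu_1$ take values in the unit ball of a finite-dimensional normed space $V$, and suppose $|\widehat\mu_0-\widehat\mu_1|\le\gamma$ on $V^*$. For all $m\ge1$ and $\delta\in(0,1]$, there is an independent random vector $Z$ with $\E\|Z\|\le\delta$ such that, for every randomized test making $m$ adaptive linear measurements,
\[
\big|\PP(\text{the test accepts }X_0+Z)-\PP(\text{the test accepts }X_1+Z)\big|\le\delta+\gamma\,(8m/\delta)^{3^{m+1}} .
\]
\end{theorem}

The doubly exponential dependence on $m$ in \eqref{eq:lower} is necessary, already in Euclidean space, as we show in Appendix~\ref{app:rest}.

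\begin{proposition}\label{prop:sharp}
There is a constant $c>0$ with the following property. For every power of two $D\ge4$, some score $S$ on the Euclidean ball of $\R^{2D}$ has $\beta_S(c)\ge\sqrt D/8$ and admits, for every $\eps$, a valid $\eps$-tight calibrator with $n=O_\eps(1)$ and $m=O_\eps(\log\log D)$.
\end{proposition}

\subsection{Calibration Without an Output Bound}\label{sec:nobound}
We now drop Assumption~\ref{ass:bound}. Let $E=U-\mathcal G(A)$ have an arbitrary law on $\U$, and take $S=\|\cdot\|$. As the problem has no scale, we measure conservatism multiplicatively. A calibrator has \emph{inflation} $K\ge1$ if, for every law $P$ on its space,
\[
\PP(\|E'\|\le\hq)\ge1-\alpha\qquad\text{and}\qquad\PP\big(\hq\le K\,Q_P(1-\alpha/2)\big)\ge0.9 .
\]
Let $c(\U)$ be the infimum of those $D$ for which some linear map $\iota$ into an $L^{1/2}$ space satisfies $\|x\|\le\|\iota x\|_{L^{1/2}}\le D\|x\|$. By Nikishin's theorem, $c(\U)<\infty$ exactly when $\U$ is isomorphic to a subspace of $L^0$, the space of random variables under convergence in probability \cite[Chapter 8]{bl}. The following is proved in Appendix~\ref{app:l0}.

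\begin{theorem}\label{thm:l0}
There are an absolute constant $C$ and a constant $C_\alpha$ depending only on $\alpha$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item if $c(\U)<\infty$, a one-probe calibrator with $n=\lceil C/\alpha\rceil$ has inflation $C_\alpha\,c(\U)$;
\item if every $V_N$ admits a calibrator with budget $(n,m)$ and inflation $K$, then $c(\U)\le CKnm$.
\end{enumerate}
\end{theorem}

The space $L^p$ embeds in $L^0$ if and only if $p\le2$ \cite{bl}. Thus $W^{s,p}$ balls with $p\le2$ can be calibrated to within a constant with no knowledge of the PDE. For $p>2$, and for uniform bands in $C(\T^d)$, no finite budget achieves any finite inflation.

\subsection{Calibration Across Sobolev Families}
We return to Assumption~\ref{ass:bound} and apply Theorem~\ref{thm:main}. The setting of \cite{pt} is the compact case $p=q=2$, $r\le s-1$ of the next result, whose proof is in Appendix~\ref{app:sobolev}.

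\begin{theorem}\label{thm:sobolev}
Let $1<p,q<\infty$ and $s,r\in\R$ satisfy \eqref{eq:embed}. Let $\U=W^{s,p}$, and let $S$ be a positive multiple of $\|\cdot\|_{r,q}$ with $S\le\|\cdot\|_{s,p}$. Then $S$ is calibratable if and only if
\[
s-d/p>r-d/q\qquad\text{or}\qquad p\le2 .
\]
\end{theorem}

On the critical line, the answer depends on the exponent of the bound and not on that of the score. In three dimensions, for example, the $L^6$ error can be calibrated from a bound in $H^1$, although the embedding is not compact and $L^6$ does not embed in $L^0$. It cannot be calibrated from a bound in $W^{1/2,3}$.

\subsection{Robust Functional Predict-then-Optimize}\label{sec:pto}
For a seminorm $S\le\|\cdot\|$, define $\mathcal C(a):=\{u:S(u-\mathcal G(a))\le R(a)\hq\}$. The argument of \cite{cro,pt} now gives a suboptimality bound in terms of the quantile of the true continuum error.

\begin{corollary}\label{cor:pto}
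Suppose $S\in\Alg$ and $|J[w,u]-J[w,u']|\le L\,S(u-u')$ for all $w,u,u'$. For the calibrator of Theorem~\ref{thm:main}(b),
\[
\PP\Big(0\le\Delta^*(A',U')\le2L\,R(A')\big(Q_P(1-\alpha+\eps)+\eps\big)\Big)\ge1-\alpha-\eps .
\]
\end{corollary}
\begin{proof}
If $U'\in\mathcal C(A')$, then $\Delta^*\ge0$, and $S(u-U')\le2R(A')\hq$ for every $u\in\mathcal C(A')$. Now intersect the two events in \eqref{eq:valid}.
\end{proof}

For affine objectives there is a converse. Let $J[w,u]=J[w,0]+k_w(u)$ with $k_w$ in the unit ball of $\U^*$, and put $S_{\mathcal W}(x):=\sup_w|k_w(x)|$. The event $S_{\mathcal W}(E')\le\hq$ is the same as the certificate
\begin{equation}\label{eq:cert}
\big|J[w,U']-J[w,\mathcal G(A')]\big|\le R(A')\,\hq\qquad\text{for all }w\in\mathcal W,
\end{equation}
which holds however the design is subsequently chosen. By Theorem~\ref{thm:main}, arbitrarily tight certificates \eqref{eq:cert} can be obtained with a budget independent of the resolution if and only if $S_{\mathcal W}\in\Alg$.

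\section{Related Work}

\subsection{Conformal Prediction over Function Spaces}
The closest work is \cite{pt}, from which we take the problem of covering a partially observed function, the output bound, and the link to robust design. The methods of \cite{ma,stent} cover a prescribed fraction of the domain, the former using random evaluation points. Simultaneous coverage up to the observed resolution is obtained in \cite{gray}, and discrete coverage is lifted under a bi-Lipschitz assumption in \cite{millard}. Conformal inference for latent variables seen through a given forward model is studied in \cite{latent}. Each of these analyzes particular procedures. To our knowledge, no necessary and sufficient condition over all measurement schemes was known.

\subsection{Sketching}
Estimating $L^p$ norms, $p\le2$, by random projections goes back to \cite{ams,indyk}. Theorem~\ref{thm:l0}(i) and the case $q\le2$ of Theorem~\ref{thm:sobolev} apply this idea. Differences of negative definite functions are used for sketching in \cite{pw}, and norm computation from function values is studied in \cite{heinrich}. Our hard instance for $p>2$ is the familiar spike in Gaussian noise \cite{anpw,acd}.

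Andoni, Krauthgamer and Razenshteyn \cite{akr} proved that a norm with sketches of boundedly many \emph{bits} embeds in $\ell_{p}$, $p<1$, with distortion linear in the sketch size. Theorem~\ref{thm:l0}(ii) is the counterpart for exact adaptive real measurements, which carry no bound on bits, and has a different proof. Dimension-free relations between query complexity and approximate Fourier norms are known over finite groups \cite{hhh}, where an algorithm has finitely many possible transcripts. Theorem~\ref{thm:cw} replaces that finiteness. Unlike an embedding theorem, it loses no constant factor in the score, which is essential for a vanishing margin. Passing from approximation to two-point lower bounds by duality is a standard technique; see \cite{dual}.

\section{Examples}

\subsection{Conserved Quantities}
Leray solutions of the unforced three-dimensional Navier--Stokes equations satisfy $\|u_T\|_{L^2}\le\|u_0\|_{L^2}$. This bound alone suffices to calibrate the $L^2$ error with vanishing margin, because a Hilbert norm lies in $\Alg$ (Lemma~\ref{lem:algebra}). For $\partial_t^2u-\Delta u+u+u^5=0$ on $\T^3$, the energy bounds $\|u_T\|_{H^1}$, and Theorem~\ref{thm:sobolev} calibrates both the $H^1$ and the $L^6$ error. By Proposition~\ref{prop:compact}, truncation achieves none of this from these bounds. Transport by a smooth incompressible flow conserves the $L^4$ norm. A calibrator that knows only this bound can treat every $L^q$ with $1<q<4$, but not $L^4$.

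\subsection{Robust Collection Problems}
In the collection problems of \cite{pt}, a design is a region $w\subset\T^d$, and its value is $\int_wu$. Suppose that only the total mass of the resource is bounded. Then enlarging the design class can make certification possible, as we prove in Appendix~\ref{app:rest}.

\begin{proposition}\label{prop:collect}
Let $\U=L^1(\T^d)$ and $k_w(u)=\int_wu$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\mathcal W$ consists of all measurable sets of volume at most $v\in(0,1]$, then $S_{\mathcal W}$ is calibratable.
\item If $\mathcal W$ consists of the balls of a fixed radius $r\in(0,\pi/2)$, then $S_{\mathcal W}$ is not calibratable.
\end{enumerate}
\end{proposition}

\section{Discussion}
We have shown that calibration from finitely many linear measurements is governed by one approximation property of the score, which is strictly weaker than compactness. Adaptivity and repeated measurement can save calibration functions, but they never enlarge the class of scores that can be treated.

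Our budgets count recorded numbers. They do not count the cost of realizing a probe, and a solver that has discarded the fine scales cannot supply one. The impossibility results concern calibrators that know the output bound and nothing else about the PDE. It would be of interest to characterize calibration from nonlinear information, such as PDE residuals, and to determine the optimal budgets on the critical Sobolev line.

\appendix

\section{Adaptive Cram\'er--Wold Theorem}\label{app:cw}

\subsection{Whitened Transcripts}
A \emph{strategy of length $k$} is a deterministic adaptive rule that queries $k$ linearly independent functionals of an input $w\in V$. After conditioning on its random seed, any test with $m$ measurements is a function of the answers of a strategy of length $\min(m,\dim V)$. Indeed, we may skip queries whose answers are already determined and add further queries at the end.

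Let $\Sigma$ be the covariance of a centered Gaussian vector in a separable Banach space $V$, and assume that it is a positive definite form on $V^*$. Orthonormalize the queries with respect to $\Sigma$ as they are made. This yields functionals $\ell_1,\dots,\ell_k$ and the \emph{whitened transcript} $y_j=\ell_j(w)$. Given $\Sigma$, the first $j$ original answers and $y_{\le j}$ determine one another, so $\ell_j=\ell_j^y$ is a function of $y_{<j}$. Put $L^y:=(\ell^y_1,\dots,\ell_k^y):V\to\R^k$. Then
\begin{equation}\label{eq:seminorm}
|L^yv|=|v|_{w,\Sigma}:=\max\{\ell(v):\ \ell\text{ in the span of the queries on input }w,\ \Sigma(\ell,\ell)\le1\}.
\end{equation}
The span in \eqref{eq:seminorm} depends on $w$ but not on $\Sigma$. Let $\varphi$ be the standard normal density. Part (i) below is standard \cite{tww}.

\begin{lemma}\label{lem:white}
Let $Y$ be the whitened transcript of the input $W\sim N(x,\Sigma)$.
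\begin{enumerate}[label=(\roman*),nosep]
\item Given $Y_{<j}$, we have $Y_j\sim N(\ell_j^Y(x),1)$. Hence $Y_{\le j}$ has density $\prod_{i\le j}\varphi(y_i-\ell_i^y(x))$.
\item For $c>0$, the laws of $Y$ for $x=0$ and $x=v$ have total variation distance at most $\PP_{x=0}(|L^Yv|>c)+c+c^2/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $W=x+Z$, and define $h_i\in V$ by $\ell(h_i)=\Sigma(\ell,\ell_i)$. We show inductively that, given $Y_{\le j}$, the vector $Z_j:=Z-\sum_{i\le j}\ell_i(Z)h_i$ is centered Gaussian with covariance $\Sigma-\sum_{i\le j}h_i\otimes h_i$. Given $Y_{<j}$, the functional $\ell_j$ is fixed and vanishes on $h_1,\dots,h_{j-1}$. So $Y_j-\ell_j(x)=\ell_j(Z_{j-1})$ is standard normal. The vector $Z_j=Z_{j-1}-\ell_j(Z_{j-1})h_j$ is jointly Gaussian and uncorrelated with it, hence independent of it, and has the stated covariance.

(ii) By (i), the distance is $\E_{x=0}(1-e^{G})_+$, where $G=\sum_jY_j\ell_j(v)-|L^Yv|^2/2$. The martingale sum
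\[
M=\sum_jY_j\,\ell_j(v)\,\ind\Big\{\sum_{i\le j}\ell_i(v)^2\le c^2\Big\}
\]
has $\E M^2\le c^2$. On the event $|L^Yv|\le c$, we have $(1-e^G)_+\le|G|\le|M|+c^2/2$.
\end{proof}

\subsection{The Perturbation}
\begin{lemma}\label{lem:noise}
Let $\nu$ be a law on the unit ball of a finite-dimensional normed space $V$, and let $m\ge1$, $\sigma>0$ and $0<p<1$. There are a random positive definite covariance $\Sigma$ and a vector $Z$, with $Z\sim N(0,\Sigma)$ given $\Sigma$, such that $\E\|Z\|\le2m\sigma/(1-p)$ and
\[
\E\int|x'|_{x+Z,\Sigma}^{\,p}\,d\nu(x')\le4\sigma^{-p}
\]
for every $x\in V$ and every strategy of length at most $m$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the measure on $(0,\sigma]$ with $\Lambda[t,\sigma]=m(\sigma/t)^p$, so that $\int t\,d\Lambda=m\sigma/(1-p)$. Let $\{(t_i,x_i)\}$ be a Poisson process of intensity $\Lambda\otimes\nu$, and put $v_i=t_ix_i$. Independently, take standard normal variables $g_i$ and a nondegenerate $Z_0\sim N(0,\Sigma_0)$ with $\E\|Z_0\|\le m\sigma$. Define
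\[
Z=Z_0+\sum_ig_iv_i,\qquad\Sigma=\Sigma_0+\sum_iv_i\otimes v_i .
\]
The series converge absolutely almost surely, and the triangle inequality gives the bound on $\E\|Z\|$.

For a fixed covariance $\Gamma$, let $H(v,\Gamma):=\E_{W\sim N(x,\Gamma)}|v|_{W,\Gamma}^2$. We claim that
\begin{equation}\label{eq:plant}
H(v,\Gamma+v\otimes v)\ge2^{-3/2}\,\PP_{W\sim N(x,\Gamma)}\big(|v|_{W,\Gamma}\ge1\big).
\end{equation}
By \eqref{eq:seminorm}, $|v|_{w,\Gamma}\ge1$ implies $|v|^2_{w,\Gamma+v\otimes v}\ge1/2$. It therefore suffices to show that the event $\{|v|_{W,\Gamma}\ge1\}$ is at least $2^{-1/2}$ times as likely under $N(x,\Gamma+v\otimes v)$ as under $N(x,\Gamma)$. Whiten with respect to $\Gamma$. The event is the disjoint union over $j$ of
\[
\mathcal E_j=\Big\{\sum_{i<j}\ell_i(v)^2<1\le\sum_{i\le j}\ell_i(v)^2\Big\},
\]
and $\mathcal E_j$ is determined by $y_{<j}$. The law $N(x,\Gamma+v\otimes v)$ is the mixture of $N(x+gv,\Gamma)$ over $g\sim N(0,1)$. By Lemma~\ref{lem:white}(i), the likelihood ratio of $y_{<j}$ between the two laws is
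\[
\E_g\,e^{gb-g^2a/2}=\frac{e^{b^2/(2+2a)}}{\sqrt{1+a}},\qquad a=\sum_{i<j}\ell_i(v)^2,\quad b=\sum_{i<j}\ell_i(v)\big(y_i-\ell_i(x)\big).
\]
On $\mathcal E_j$ we have $a<1$, so the ratio is at least $2^{-1/2}$. This proves \eqref{eq:plant}.

For every input $w$, whitening with respect to $\Sigma$ gives
\[
\sum_i|v_i|^2_{w,\Sigma}=\sum_j\sum_i\ell_j(v_i)^2\le\sum_j\Sigma(\ell_j,\ell_j)\le m .
\]
The Mecke equation \cite[Theorem 4.1]{lp} states that $\E\sum_{z\in\Pi}F(z,\Pi)=\int\E F(z,\Pi+\delta_z)\,d\lambda(z)$ for a Poisson process $\Pi$ of $\sigma$-finite intensity $\lambda$ and measurable $F\ge0$. Applying it and then \eqref{eq:plant}, we get
\[
m\ge\E\sum_iH(v_i,\Sigma)=\iint\E H(tx',\Sigma+tx'\otimes tx')\,d\Lambda(t)\,d\nu(x')
\ge2^{-3/2}\,\E\int\Lambda\{t:t|x'|_{x+Z,\Sigma}\ge1\}\,d\nu(x').
\]
Finally, $\Lambda\{t:tr\ge1\}=m(\sigma r)^p\ind\{\sigma r\ge1\}\ge m((\sigma r)^p-1)$ for all $r\ge0$. The lemma follows since $1+2^{3/2}<4$.
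\end{proof}

\subsection{Proof of Theorem~\ref{thm:cw}}
Take $(\Sigma,Z)$ from Lemma~\ref{lem:noise} with $\nu=(\mu_0+\mu_1)/2$, $p=1/2$ and $\sigma=\delta/(4m)$, so that $\E\|Z\|\le\delta$. Fix a strategy of length $k\le m$. Its answers are a function of $(\Sigma,Y)$, where $Y$ is whitened with respect to $\Sigma$. It therefore suffices to bound the total variation distance between the laws of $(\Sigma,Y)$ for the inputs $X_0+Z$ and $X_1+Z$.

\emph{The densities are close.} Given $\Sigma$, the two densities of $Y$ are $\int\prod_j\varphi(y_j-\ell^y_j(x))\,d\mu_b(x)$, $b=0,1$. For $g\sim N(0,I_k)$,
\[
\prod_j\varphi(y_j-\ell_j^y(x))=(2\pi)^{-k/2}\,\E_g\big[e^{\ii\langle g,y\rangle}e^{-\ii\langle g,L^yx\rangle}\big].
\]
For fixed $y$ and $g$, the map $x\mapsto\langle g,L^yx\rangle$ is linear. Hence the two densities differ by at most $\gamma$ everywhere.

\emph{The transcript stays in a box.} Put $\kappa=\delta/(3m)$ and $b_0=1$, and define recursively
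\[
r_j=\frac{16\,b_{j-1}^2}{\sigma\kappa^4},\qquad\mathcal B_j=\prod_{i\le j}[-2r_i,2r_i],\qquad b_j=\operatorname{vol}\mathcal B_j=\frac{64}{\sigma\kappa^4}\,b_{j-1}^3 .
\]
Since $64/(\sigma\kappa^4)\le(8m/\delta)^5$, we have $b_k\le(8m/\delta)^{5(3^k-1)/2}\le(8m/\delta)^{3^{m+1}}$.

Let the input be $X+Z$ with $X\sim\nu$, and let $X'\sim\nu$ be independent of everything else. Given $\Sigma$, let $f(y\mid x)\le1$ be the density of $Y_{<j}$ when $X=x$, and put $\bar f(y)=\int f(y\mid x)\,d\nu(x)$. The part of $\mathcal B_{j-1}$ where $\bar f<\kappa/b_{j-1}$ has probability at most $\kappa$. Elsewhere, $f(y\mid x)\le(b_{j-1}/\kappa)\bar f(y)$. Averaging over $\Sigma$, and using Markov's inequality with Lemma~\ref{lem:noise} conditionally on $X$, we obtain
\[
\PP\big(Y_{<j}\in\mathcal B_{j-1},\ |\ell_j^Y(X)|>r_j\big)
\le\kappa+\frac{b_{j-1}}{\kappa}\,\PP\big(|\ell^Y_j(X')|>r_j\big)
\le\kappa+\frac{b_{j-1}}{\kappa}\cdot\frac4{\sqrt{\sigma r_j}}=2\kappa .
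\]
For $j=1$ the same holds with $f=\bar f=1$. The standard normal variable $Y_j-\ell_j^Y(X)$ exceeds $r_j$ in absolute value with probability at most $r_j^{-2}\le\kappa$. Summing over the first coordinate to leave the box gives $\PP(Y\notin\mathcal B_k)\le3m\kappa=\delta$.

The total variation distance is half the integral of the absolute difference of the densities, averaged over $\Sigma$. The box contributes at most $\gamma b_k$. As $\nu$ is the average of $\mu_0$ and $\mu_1$, its complement contributes at most $\PP(Y\notin\mathcal B_k)\le\delta$. \qed

\section{Characterization Proofs}\label{app:main}

\subsection{The Algebra of Random-Feature Functions}
\begin{lemma}\label{lem:algebra}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item If $f_1,\dots,f_k\in\Alg$ and $g:\R^k\to\R$ is continuous, then $g(f_1,\dots,f_k)\in\Alg$.
\item $\Alg$ contains every $\ell\in\U^*$, and every negative definite $\psi$ that is continuous at $0$ and bounded on $\K$.
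\item If $\U$ embeds continuously in $L^1(\T^d)$ and $g:\R\to\R$ is bounded and continuous, then $u\mapsto\int g(u)$ lies in $\Alg$.
\item A score $S$ lies in $\Alg$ if and only if $\beta_S(\eta)<\infty$ for all $\eta\in(0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Random-feature functions include the constants. They are closed under linear combinations, by mixing probes and shifting phases. They are closed under products, by taking independent probes in the identity $\cos a\cos b=\E\cos(a\pm b)$ with a random sign. So $\Alg$ is a closed algebra of bounded functions, and the Weierstrass theorem applies.

(ii) We have $\sin(t\ell)/t\to\ell$ uniformly on $\K$ as $t\to0$. By Section~\ref{sec:probes}, $e^{-\psi}=\E\cos\xi(\cdot)$ for some probe $\xi$. This is bounded away from zero on $\K$, so (i) gives $\psi\in\Alg$.

(iii) Evaluation at a random point shows that $u\mapsto\int\cos(\omega u+\theta)$ is a random-feature function. Approximate $g$ uniformly on $[-M,M]$ by a trigonometric polynomial bounded by $\sup|g|+1$. The set $\{|u|>M\}$ has measure $O(1/M)$ uniformly over $u\in\K$.

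(iv) Suppose $S\in\Alg$. Constants are cutoffs at the levels outside $(0,1]$. For $t\in(0,1]$, choose a multiple $t'$ of $\eta/2$ in $[t,t+\eta/2]$, and let $g$ fall linearly from $1$ to $0$ over $[t',t'+\eta/2]$ and be constant on either side. Any random-feature function within $\eta/2$ of $g(S)-\eta/2\in\Alg$ is an $\eta$-cutoff at level $t$. Only finitely many $t'$ occur, so $\beta_S(\eta)<\infty$.

Conversely, let $1/\eta$ be an integer, and let $f_j$ be an $\eta$-cutoff at level $j\eta$. Summing \eqref{eq:cutoff} gives $1-S-\eta\le\eta\sum_{j=1}^{1/\eta}f_j\le1-S+2\eta$. Hence $S\in\Alg$.
\end{proof}

The next lemma passes from finite sets to the continuum. It extracts the continuous part of a representation, in the manner of \cite{dlg}.

\begin{lemma}\label{lem:compact}
Fix $B$, $\eta$ and $t$. Suppose that, for every finite $F\subset\K\cap V_\infty$ and every $\kappa>0$, some random-feature function of weight $B$ satisfies the inequalities of an $\eta$-cutoff at level $t$ on $F$, up to an error $\kappa$. Then there is an $\eta$-cutoff at level $t$ of weight at most $B$.
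\end{lemma}
\begin{proof}
Each approximant gives a positive definite function $(x,k)\mapsto\E e^{\ii\xi(x)+\ii k\theta}$ on the group $V_\infty\times\mathbb Z$. By Tychonoff's theorem, a subnet converges pointwise to a positive definite $\phi$ with $\phi(0,0)=1$, and $B\operatorname{Re}\phi(\cdot,1)$ satisfies the cutoff inequalities on $\K\cap V_\infty$. Write $\phi(x,k)=\langle\pi(x,k)e,e\rangle$ for a unitary representation $\pi$ of the discrete group and a unit vector $e$.

Let $C_r$ be the closed convex hull of $\{\pi(z,0)e:z\in V_\infty,\ \|z\|\le r\}$, and let $e_r$ be its element of least norm. Then
\begin{equation}\label{eq:proj}
\|h-e_r\|^2\le\|h\|^2-\|e_r\|^2\qquad\text{for all }h\in C_r .
\end{equation}
As $r\downarrow0$, the sets $C_r$ decrease and the norms $\|e_r\|\le1$ increase. By \eqref{eq:proj}, $e_r$ converges to some $e_0\in\bigcap_{r>0}C_r$. If $\|z\|\le r/2$, then $\pi(z,0)e_0\in\pi(z,0)C_{r/2}\subset C_r$, so \eqref{eq:proj} gives
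\[
\|\pi(z,0)e_0-e_0\|\le2\big(\|e_0\|^2-\|e_r\|^2\big)^{1/2}.
\]
Thus $\phi_0(x,k):=\langle\pi(x,k)e_0,e_0\rangle$ is uniformly continuous in $x$, and it extends to a continuous positive definite function on $\U\times\mathbb Z$. By Section~\ref{sec:probes}, $f:=B\operatorname{Re}\phi_0(\cdot,1)$ is a random-feature function of weight $B\|e_0\|^2\le B$.

For $x\in V_\infty$ and every $r>0$, the value $\phi_0(x,1)$ lies in the closed convex hull of $\{\phi(x+z,1):z\in V_\infty,\ \|z\|\le2r\}$. The sets $\{S<t\}$ and $\{S>t+\eta\}$ are open in $\K$. Hence $f$ satisfies the cutoff inequalities at every $x\in V_\infty$ with $\|x\|<1$. Such points are dense in $\K$, so continuity of $f$ and the same openness extend the inequalities to $\K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Restricting the probes to $V_N$ shows that (b) implies (a). By Lemma~\ref{lem:algebra}(iv), the upper bound on $n$ shows that (c) implies (b), and \eqref{eq:lower} shows that (a) implies (c). It remains to prove these two bounds.

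\paragraph{Upper bound.} Run Algorithm~\ref{alg} with $B_j\le2\beta_S(\rho)$ and $n_0=\lceil8\beta_S(\rho)^2\rho^{-2}\log(4/\rho^2)\rceil$. There are at most $2/\rho$ batches. By Hoeffding's inequality, with probability at least $1-\rho$, we have $|\widehat F_j-\int f_j\,dP|\le\rho$ for all $j$. Work on this event, and put $Q=Q_P(1-\alpha+\eps)$.

The least $j$ with $j\rho>Q$ has $\int f_j\,dP\ge1-\alpha+3\rho$, so it passes the test. Hence $\hq\le Q+2\rho$, which gives tightness. The selected $j$ satisfies $P(S\le\hq)\ge\int f_j\,dP\ge1-\alpha+\rho$. Allowing for the failure probability $\rho$ gives validity.

\paragraph{Lower bound.} Put $\eta=20\eps/\alpha$ and $B=(3mn/\eps)^{3^{m+2}}$. Suppose that some level $t$ has no $\eta$-cutoff of weight at most $B$.

\emph{Step 1: duality.} By Lemma~\ref{lem:compact}, there are $N$ and a finite $F\subset\K\cap V_N$ for which two compact convex subsets of $\R^F$ are disjoint. One is the box defined by the cutoff inequalities. The other is the closed convex hull of the functions $B\cos(\ell(\cdot)+\theta)$ with $\ell\in\U^*$ and $\theta\in\R$. Every functional on $V_N$ extends to $\U$. Strict separation therefore gives a signed measure $\lambda=\lambda_+-\lambda_-$ on $F$ with
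\[
\lambda_+(S<t)-\eta\,\lambda_+(F)-\lambda_-(S\le t+\eta)>B\gamma_0,\qquad\gamma_0:=\sup_{V_N^*}|\widehat\lambda| .
\]
Here $\lambda_+\ne0$, so we normalize to $\lambda_+(F)=1$. Then $|1-\lambda_-(F)|=|\widehat\lambda(0)|\le\gamma_0<1/B$. The probability measures $\nu_0=\lambda_+$ and $\nu_1=\lambda_-/\lambda_-(F)$ thus satisfy
\[
|\widehat\nu_0-\widehat\nu_1|\le2/B,\qquad\nu_0(S<t)-\nu_1(S\le t+\eta)>\eta .
\]
In particular, $F$ contains points $x_-$ and $x_+$ with $S(x_-)<t$ and $S(x_+)>t+\eta$.

\emph{Step 2: moving the discrepancy to level $1-\alpha$.} Let $\mu_b=\frac\alpha2\nu_b+c_-\delta_{x_-}+c_+\delta_{x_+}$, where $c_-=1-\alpha+2\eps-\frac\alpha2\nu_0(S<t)$ and $c_+=1-\frac\alpha2-c_-$. Both coefficients are nonnegative, and
\[
|\widehat\mu_0-\widehat\mu_1|\le1/B,\qquad\mu_0(S<t)=1-\alpha+2\eps,\qquad\mu_1(S\le t+\eta)\le1-\alpha-8\eps .
\]

\emph{Step 3: perturbation.} Let $X_b\sim\mu_b$. Apply Theorem~\ref{thm:cw} in $V_N$ to the vectors $(1-\eps)X_b$ with $\delta=\eps^2/n$, and put $W_b=(1-\eps)X_b+Z$. Let $P_b$ be the law of $W_b\ind\{W_b\in\K\}$. Outside an event of probability $\eps/n$, we have $\|Z\|\le\eps$, and then $W_b\in\K$ and $|S(W_b)-S(X_b)|\le2\eps$. Since $\eta\ge5\eps$,
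\begin{equation}\label{eq:twolaws}
P_0(S\le t+2\eps)\ge1-\alpha+\eps,\qquad P_1(S\le t+3\eps)\le1-\alpha-7\eps .
\end{equation}

\emph{Step 4: indistinguishability.} Run the calibrator on $n$ independent copies of $W_0$, and replace them one at a time by copies of $W_1$. Given the other $n-1$ inputs, the event $\{\hq>t+3\eps\}$ is a test making at most $m$ adaptive measurements of the remaining input. Over all replacements, its probability therefore changes by at most
\[
n\delta+nB^{-1}(8mn/\eps^2)^{3^{m+1}}\le\eps^2+n(3mn/\eps)^{-3^{m+1}}\le2\eps .
\]
Replacing the laws of $W_0$ and $W_1$ by $P_0$ and $P_1$ costs at most a further $2\eps$. Under $P_0$, tightness and \eqref{eq:twolaws} give $\PP(\hq>t+3\eps)\le\eps$. Under $P_1$, this probability is thus at most $5\eps$. By \eqref{eq:twolaws}, the coverage under $P_1$ is at most $1-\alpha-2\eps$, which contradicts validity. \qed

\section{Proof of Theorem~\ref{thm:l0}}\label{app:l0}
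(i) Choose $\iota$ with $\|x\|\le\|\iota x\|_{L^{1/2}}\le2c(\U)\|x\|$. The positive definite function $\exp(-\|\iota x\|_{L^{1/2}}^{1/2})$ defines a probe for which $\xi(x)$ is $\|\iota x\|_{L^{1/2}}$ times a standard symmetric $\frac12$-stable variable. After rescaling $\xi$, there is $K=C_\alpha c(\U)$ with
\[
\PP(|\xi(x)|<\|x\|)\le\alpha/8,\qquad\PP(|\xi(x)|>K\|x\|)\le\alpha/8\qquad\text{for all }x .
\]
Apply split conformal prediction at miscoverage $7\alpha/8$ to the scores $|\xi_i(E^{(i)})|$. With an unobserved independent probe $\xi'$,
\[
\PP(\|E'\|>\hq)\le\PP(|\xi'(E')|>\hq)+\PP(|\xi'(E')|<\|E'\|)\le\alpha .
\]
Each score exceeds $KQ_P(1-\alpha/2)$ with probability at most $5\alpha/8$. The threshold $\hq$ exceeds this value only if more than $7\alpha n/8-2$ scores do. By Chebyshev's inequality, this has probability at most $0.1$ once $n\ge C/\alpha$.

\medskip
(ii) Put $T=nm$ and $p=2/3$. Given $w\in V_N$, run the calibrator on $(w,\dots,w)$ and accept if $\hq\le K$. This test makes at most $T$ measurements of $w$. By the guarantees for $P=\delta_w$, it accepts with probability at least $0.9$ if $\|w\|\le1$, and at most $1/2$ if $\|w\|>K$.

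Let $F$ be a finite set of unit vectors in $V_N$, and let $\nu$ be a law on $F$. Take $Z$ from Lemma~\ref{lem:noise} with $T$ in place of $m$ and $\sigma=1/(120T)$, so that $\PP(\|Z\|>1)\le0.05$. For every unit vector $x\in V_N$, the acceptance probabilities on $Z$ and on $3Kx+Z$ differ by at least $0.85-0.55=0.3$. Let $L$ be the random map $L^Y$ produced on the input $Z$. Apply Lemma~\ref{lem:white}(ii) with $c=0.1$, conditionally on $\Sigma$ and the seed, and average. This gives $\PP(|Lx|>1/(30K))\ge0.19$. Together with Lemma~\ref{lem:noise}, the function $h(x):=\E|Lx|^p$ satisfies
\begin{equation}\label{eq:ab}
h\ge a:=0.19\,(30K)^{-p}\ \text{ on }F,\qquad\int h\,d\nu\le b:=4\,(120T)^p .
\end{equation}

Let $\mathcal H$ be the convex cone of finite, $p$-homogeneous, negative definite functions on $V_\infty$. If $\nu$ charges every point of $F$, then $h$ is finite on the span of $F$, and composing with a linear projection onto that span gives an element of $\mathcal H$. For a general $\nu$, apply \eqref{eq:ab} to the average of $\nu$ and the uniform law on $F$. Thus, for every $\nu$, the convex set $\mathcal H_F=\{h\in\mathcal H:h\ge a\text{ on }F\}$ has an element with $\int h\,d\nu\le2b$.

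It follows that some $h_F\in\mathcal H_F$ satisfies $h_F<3b$ on $F$. Otherwise, separating the restrictions of $\mathcal H_F$ to $F$ from $(-\infty,3b)^F$ would give a law $\nu$ with $\int h\,d\nu\ge3b$ throughout $\mathcal H_F$. Taking a pointwise limit along a subnet of the sets $F$, we obtain $h\in\mathcal H$ with
\[
a\|x\|^p\le h(x)\le3b\|x\|^p\qquad\text{on }V_\infty .
\]
The positive definite function $e^{-h}$ is continuous at $0$, so it extends continuously to $\U$ and defines a probe $\xi$. By homogeneity, $\xi(x)$ is $h(x)^{1/p}$ times a standard symmetric $p$-stable variable, which has a finite moment of order $1/2$. Hence $x\mapsto\xi(x)$ embeds $\U$ in $L^{1/2}$ with distortion at most $(3b/a)^{1/p}\le CKT$. \qed

\section{Proof of Theorem~\ref{thm:sobolev}}\label{app:sobolev}
The operator $(1-\Delta)^{r/2}$ is an isometry between the corresponding spaces, so we may assume $r=0$. By Theorem~\ref{thm:main}, we must decide whether $\|\cdot\|_{L^q}\in\Alg$.

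\paragraph{Subcritical embeddings.} If $s>0$, the embedding in $L^q$ is compact, and so is its adjoint. Then $\|\cdot\|_{L^q}$ is a uniform limit on $\K$ of maxima of finitely many functionals, and Lemma~\ref{lem:algebra} applies. If $s=0$, then $q<p$. In this case $\int\min(|u|,M)^q$ is within $M^{q-p}$ of $\int|u|^q$ on $\K$, and Lemma~\ref{lem:algebra}(iii) applies.

\paragraph{Critical embeddings with $p\le2$.} If $q\le2$, then $\|\cdot\|_{L^q}^q$ is negative definite, and Lemma~\ref{lem:algebra}(ii) applies. If $q>2$, the embedding factors through $H^{d/2-d/q}$. A probe composed with a bounded linear map is a probe, so we may take $\U=H^s$ with $s=d/2-d/q$.

We use the level-dependent frequency splitting from the proof of the Sobolev inequality by Chemin and Xu \cite{cx}. Write $\langle k\rangle=(1+|k|^2)^{1/2}$. There is $C_0$ with $\sum_{\langle k\rangle\le\lambda}\langle k\rangle^{-2s}\le C_0^2\lambda^{2d/q}$ for all $\lambda>0$. Fix $\eta\in(0,1)$. For $t>0$, let $u^t$ be the part of $u$ with frequencies satisfying $C_0\langle k\rangle^{d/q}>\eta t$. By Cauchy--Schwarz, $\|u-u^t\|_{L^\infty}\le\eta t$ for $u\in\K$. Since $d(q-2)/q=2s$, Parseval's identity gives, for all $u\in H^s$,
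\begin{equation}\label{eq:cx}
\int_0^\infty t^{q-3}\|u^t\|_{L^2}^2\,dt=\sum_k|\widehat u_k|^2\int_0^{C_0\langle k\rangle^{d/q}/\eta}t^{q-3}\,dt=\frac{(C_0/\eta)^{q-2}}{q-2}\,\|u\|_{H^s}^2 .
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth and even, with $\chi(\tau)=0$ for $|\tau|\le1$ and $\chi(\tau)=1$ for $|\tau|\ge1+\eta$. Define
\[
\Phi(u)=\int_0^\infty qt^{q-1}\int_{\T^d}\chi\big(u^t(z)/t\big)\,dz\,dt .
\]
For $u\in\K$, we have $\ind\{|u|\ge(1+2\eta)t\}\le\chi(u^t/t)\le\ind\{|u|>(1-\eta)t\}$. Therefore
\[
(1+2\eta)^{-q}\|u\|_{L^q}^q\le\Phi(u)\le(1-\eta)^{-q}\|u\|_{L^q}^q .
\]
As $\eta$ is arbitrary, it suffices to show $\Phi\in\Alg$. Fourier inversion for $1-\chi$ gives $\chi(\tau)=\int(1-\cos\omega\tau)\,g(\omega)\,d\omega$ with $g$ a real Schwartz function. Splitting $g=g_+-g_-$, we get $\Phi=\psi_+-\psi_-$, where
\[
\psi_\pm(u)=\int_0^\infty qt^{q-1}\int_{\T^d}\int_\R\Big(1-\cos\frac{\omega u^t(z)}t\Big)g_\pm(\omega)\,d\omega\,dz\,dt .
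\]
By $1-\cos\tau\le\tau^2/2$ and \eqref{eq:cx}, we have $\psi_\pm(u)\le C_\eta\|u\|_{H^s}^2$. Since $u\mapsto u^t$ is linear, both functions are negative definite. Lemma~\ref{lem:algebra}(ii) gives $\Phi\in\Alg$.

\paragraph{Critical embeddings with $p>2$.} Here $q\ge p$ and $s=d/p-d/q$. Take a nonzero $b\in C_c^\infty((0,2\pi)^d)$. For an integer $k\ge2$, consider the $D=k^d$ disjointly supported functions $b_j(z)=k^{d/q}b(kz-2\pi j)$, $j\in\{0,\dots,k-1\}^d$. For $x\in\R^D$, put $u_x=\sum_jx_jb_j$. Then $\|u_x\|_{L^q}=\|b\|_{L^q}\|x\|_{\ell_q}$.

For every even integer $l\ge0$, disjointness gives $\|u_x\|_{l,p}\le C_lk^{l-s}\|x\|_{\ell_p}$. Interpolating between $l=0$ and some $l>s$ gives $\|u_x\|_{s,p}\le C\|x\|_{\ell_p}$, uniformly in $k$. Suppose that $\|\cdot\|_{L^q}\in\Alg$. Then there are random-feature functions $f_D$ on $\R^D$, of a weight $B$ independent of $D$, that are within $1/8$ of $\|x\|_{\ell_q}$ on the unit ball of $\ell_p^D$.

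Let $Z\sim N(0,\sigma^2I_D)$ with $\sigma=D^{-1/p}/\log D$. Then $\|Z\|_{\ell_q}\le\|Z\|_{\ell_p}\to0$ in probability, while $D\sigma^2\to\infty$. Let $X$ be independent and uniform on the $2D$ vectors $\pm e_j/2$. Since $|f_D|\le B$, we have $\liminf\E f_D(X+Z)\ge3/8$ and $\limsup\E f_D(Z)\le1/8$. On the other hand, for every $\omega\in\R^D$,
\[
\big|\E e^{\ii\langle\omega,X+Z\rangle}-\E e^{\ii\langle\omega,Z\rangle}\big|\le e^{-\sigma^2|\omega|^2/2}\,\frac{|\omega|^2}{8D}\le\frac1{D\sigma^2}.
\]
Hence $|\E f_D(X+Z)-\E f_D(Z)|\le B/(D\sigma^2)\to0$, a contradiction. \qed

\section{Remaining Proofs}\label{app:rest}

\subsection{Proof of Proposition~\ref{prop:compact}}
If $\K$ is not totally bounded, it contains a sequence that is $2c$-separated in $S$ for some $c\in(0,1]$. Passing to a weakly convergent subsequence and halving consecutive differences gives a weakly null sequence $x_j\in\K$ with $S(x_j)\ge c$.

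Take a valid $\eps$-tight calibrator with $\eps\le\min(c/8,0.1)$. Run it on $(w,\dots,w)$ and accept if $\hq\le c/4$. For $\|z\|\le c/8$, this test accepts $z$ with probability at least $0.9$. It accepts $x_j/2+z$, which lies in $\K$ and has score at least $3c/8$, with probability at most $1/2$.

Let $Z$ be a nondegenerate centered Gaussian vector in $\U$ with $\PP(\|Z\|>c/8)\le0.05$. The acceptance probabilities on $Z$ and on $x_j/2+Z$ differ by at least $0.3$. Let $L$ be the random map $L^Y$ produced on the input $Z$. By Lemma~\ref{lem:white}(ii), $\PP(|Lx_j|>0.2)\ge0.19$ for all $j$. But $L$ consists of finitely many bounded functionals, so $Lx_j\to0$ almost surely. This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
We use \cite[Lemma 3.3]{ipw}: there is $C\ge1$ such that, if a coordinate $u_i$ of $u\in\R^D$ has absolute value at least $C$ times the Euclidean norm of the other coordinates, then $O(\log\log D)$ adaptive measurements recover $i$ with probability at least $1/2$.

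Let $H$ be the $D\times D$ Sylvester--Hadamard matrix. Put $x_{ij}=(e_i,e_j)/2$, $c_1=1/(2C+2)$ and $c=c_1/2$, and define
\[
S(x)=\max_{H_{ij}=1}\big(c_1-|x-x_{ij}|\big)_+ .
\]
Then $S(x_{ij})=c_1\ind\{H_{ij}=1\}$. At least $D^2/4$ entries of $H$ equal $-1$, so a $c$-cutoff $f$ at level $c_1/4$ satisfies $-\sum H_{ij}f(x_{ij})\ge D^2/8$. Since $H$ has operator norm $\sqrt D$, we have $|\sum H_{ij}e^{\ii(a_i+b_j)}|\le D^{3/2}$ for all real $a_i,b_j$. Hence $f$ has weight at least $\sqrt D/8$.

If $S(x)>0$, the cited lemma applies to both halves of $x$, with the indices that attain the maximum. Run it $O(\log(1/\eps))$ times on each half. For every candidate pair with $H_{ij}=1$, estimate $|x-x_{ij}|$ from $O_\eps(1)$ fresh Gaussian measurements. Let $\widehat S(x)$ be the largest resulting estimate of $(c_1-|x-x_{ij}|)_+$, or $0$ if there is no candidate. Then $\PP(|\widehat S(x)-S(x)|>\eps/2)\le\eps/4$ for all $x\in\K$.

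Split conformal prediction at miscoverage $\alpha-\eps/4$, applied to $\widehat S+\eps/2$, is therefore valid. Each of these scores is at most $Q_P(1-\alpha+\eps)+\eps$ with probability at least $1-\alpha+3\eps/4$. Hoeffding's inequality gives $\eps$-tightness with $n=O_\eps(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:collect}}
(i) By the bathtub principle, for $u\in\K$,
\[
S_{\mathcal W}(u)=\max_{\pm}\ \min_{0\le t\le1/v}\Big\{vt+\int(\pm u-t)_+\Big\}.
\]
The expression in braces is $1$-Lipschitz in $t$, so the minimum is uniformly approximated over a finite grid. For fixed $t\ge0$,
\[
\int(u-t)_+=\tfrac12\|u\|_{L^1}+\tfrac12\int u-\int\min(u_+,t).
\]
Each term lies in $\Alg$ by Lemma~\ref{lem:algebra}, and likewise with $-u$ in place of $u$. Hence $S_{\mathcal W}\in\Alg$.

(ii) We use Grothendieck's double limit argument. For large $i$ and $j$, let $x_i\ge0$ have mass $1/2$ and be supported in the ball of radius $1/(4i)$ about $(1/i,0,\dots,0)$. Let $y_j\ge0$ have mass $1/2$ and be supported in the ball of radius $1/(4j)$ about $(2r+1/j,0,\dots,0)$.

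If $j\ge2i$, one ball of radius $r$ contains both supports, so $S_{\mathcal W}(x_i+y_j)=1$. If $i\ge2j$, no such ball meets both, so $S_{\mathcal W}(x_i+y_j)=1/2$. For any random-feature function,
\[
f(x_i+y_j)=B\operatorname{Re}\E\big[e^{\ii\xi(x_i)+\ii\theta}\,e^{\ii\xi(y_j)}\big].
\]
Along subsequences on which both factors converge weakly in $L^2$, the two iterated limits of this expression exist and agree. The iterated limits of $S_{\mathcal W}(x_i+y_j)$ are $1$ and $1/2$. Hence $\sup_\K|f-S_{\mathcal W}|\ge1/4$, and Theorem~\ref{thm:main} shows that $S_{\mathcal W}$ is not calibratable. \qed

\end{document}
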